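\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\UC}{\mathrm{UC}}

\begin{document}
\title{Tournament Cores with Missing Pairs:\\Spanning-Tree Conditions for Generic Identification\\of Bradley--Terry--Luce Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling several ordered contexts can produce a cyclic majority relation. We ask which pairs must be compared to determine that relation when no comparison carries a context label. The model is a mixture of $k\ge2$ Bradley--Terry--Luce contexts, with $k$ known and exact win probabilities given on the edges of a graph $G$ with $n$ vertices. Identification is understood for almost every parameter. For every $k$ and $G$, the mixture is determined up to finitely many possibilities exactly when $G$ has $k$ edge-disjoint spanning trees and at least $kn-1$ edges. With known generic weights, it is unique exactly when $k$ such trees remain after deleting any one edge. The same criterion holds with unknown weights if $G$ contains a $2k$-edge-connected subgraph or has at least $kn+d_{\max}-k-1$ edges, where $d_{\max}$ is its maximum degree. In particular, $2k$-edge-connectivity suffices, as do $k+1$ edge-disjoint spanning trees, and neither constant can be lowered. For $n\ge2k+1$, a fixed design of $kn$ pairs therefore determines every missing probability, the Top Cycle, and the Uncovered Set. Uniqueness with unknown weights is left open for the remaining sparse graphs.
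\end{abstract}

\section{Introduction}
Evaluation data often pool tasks, judges, or groups of voters. Each group may rank the alternatives consistently while the pooled majority relation has cycles. The leading alternatives are then described by a tournament core, such as the Top Cycle (TC) or the Uncovered Set (UC).

Alqithami (2026) develops differentiable scores for these cores and records two limits on inference. An unobserved pair has no identified orientation without a model, and contexts cannot be reweighted without their labels. One of that paper's generators is a mixture of Bradley--Terry--Luce (BTL) contexts with some pairs removed. We ask for which patterns of observed pairs this model overcomes both limits.

For one context the answer is classical: the comparison graph must be connected. We show that for $k$ contexts, connectivity is replaced by the packing of $k$ spanning trees. Fewer than $k$ edge-disjoint spanning trees never suffice. With $k+1$ of them, almost every mixture is determined, including its weights. We characterize finite ambiguity on all graphs, uniqueness with known generic weights on all graphs, and uniqueness with unknown weights under either of two density conditions. The consequences include a design with $kn$ pairs and the exact threshold for random missingness.

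The main tool is a linear independence theorem for products of logistic densities over spanning trees. It lets us treat the derivatives along different edges as free variables, although they depend on only $n-1$ score differences.

\medskip\noindent\textbf{Relation to prior work.} BTL mixtures are not identifiable at every parameter (Zhao and Xia, 2019). Zhang et al.\ (2022) prove generic identifiability for two components on the complete graph with $n\ge5$, using a Gr\"obner basis computation. This is the closest result we know; see Fang et al.\ (2026) for a survey. Other guarantees use several comparisons from the same component (Oh and Shah, 2014) or choices from triples (Chierichetti et al., 2018). Chawla et al.\ (2026) fit related mixtures to language-model preferences.

Our outline follows graph rigidity. The necessity of redundant edges and the use of a stress matrix go back to Hendrickson (1992) and Connelly (2005). Tree packing characterizes rigidity in non-Euclidean $\ell_p$ planes (Kitson and Power, 2014), and Sugiyama and Tanigawa (2024) connect global $\ell_p$ rigidity with identifiability. Deducing uniqueness from isolated tangencies is the weak-defectivity method of Chiantini and Ciliberto (2002). One step of Lemma~\ref{lem:weights} adapts the stationarity argument for secant varieties associated with \AA dlandsvik (1987). Our contribution is to establish the rank and tangency statements these methods need, for the logistic model with any number of contexts.

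\section{Statistical target and comparison graphs}
Let $V$ be a set of $n\ge2$ alternatives, and fix $k\ge2$. Context $c$ has a weight $q_c>0$, with $\sum_cq_c=1$, and a score vector $s^c\in\R^V$, taken modulo additive constants. With $\sigma(x)=(1+e^{-x})^{-1}$, the pooled probabilities are
\begin{equation}\label{eq:model}
P_{ab}=\sum_{c=1}^kq_c\,\sigma\big(2(s^c_a-s^c_b)\big),
\qquad
2P_{ab}-1=\sum_{c=1}^kq_c\tanh(s^c_a-s^c_b).
\end{equation}
The factor two only fixes the unit of the scores. The parameter $\theta=(q,s^1,\ldots,s^k)$ has dimension $kn-1$.

When no pair is tied, the majority tournament has $a\to b$ iff $P_{ab}>1/2$. Its TC consists of the vertices that reach every other vertex. Its UC consists of those that do so in at most two steps.

The \emph{comparison graph} is a simple graph $G=(V,E)$ of observed pairs. Write $\Phi_G(\theta)\in\R^E$ for the vector of margins $2P_{ab}-1$ on its edges.

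\begin{definition}[Identification]
The graph $G$ \emph{finitely identifies} the mixture if, for almost every $\theta$, the equation $\Phi_G(\theta')=\Phi_G(\theta)$ has finitely many solutions. It \emph{identifies} the mixture if, for almost every $\theta$, every solution is a relabeling of the contexts of $\theta$. The phrase \emph{given the weights} restricts $\theta'$ to have the same weight vector as $\theta$.
\end{definition}

The competing parameter $\theta'$ need not be generic. The true weights are generic even when they are given.

\begin{definition}[Tree packing]
A graph is \emph{$k$-packed} if it contains $k$ edge-disjoint spanning trees. It is \emph{redundantly $k$-packed} if it is $k$-packed and remains so after deleting any one edge. For an edge set $F$, let $\rho_k(F)$ be the largest size of a union of $k$ forests in $F$.
\end{definition}

These conditions can be tested in polynomial time (Schrijver, 2003).

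\section{Identification from observed pairs}
We treat finite ambiguity first, then uniqueness. Appendix~\ref{app} contains all proofs.

\begin{theorem}[Finite identification]\label{thm:finite}
For every $k\ge2$ and every comparison graph, the generic rank of $d\Phi_G$ is
\[
\min\{|E|,\ \rho_k(E)+k-1\}.
\]
Given the weights, it is $\rho_k(E)$. Hence $G$ finitely identifies the mixture iff it is $k$-packed and $|E|\ge kn-1$. It does so given the weights iff it is $k$-packed.
\end{theorem}

The packing condition has a direct meaning. Partition the alternatives into $p$ groups and shift each group separately in each context. This creates $k(p-1)$ degrees of freedom that only comparisons between groups can detect. Theorem~\ref{thm:finite} says that these shifts and the total parameter count are the only obstructions.

\begin{theorem}[Uniqueness given the weights]\label{thm:known}
For every $k\ge2$, a comparison graph identifies the mixture given the weights iff it is redundantly $k$-packed.
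\end{theorem}

\begin{theorem}[Uniqueness with unknown weights]\label{thm:unknown}
Let $k\ge2$. Every comparison graph that identifies the mixture is redundantly $k$-packed. The converse holds under either of the following conditions:
\begin{enumerate}
\item[(a)] $G$ contains a $2k$-edge-connected subgraph on at least two vertices;
\item[(b)] $|E|\ge kn+d_{\max}-k-1$, where $d_{\max}$ is the maximum degree of $G$.
\end{enumerate}
\end{theorem}

The uniqueness proofs move one context toward the \emph{neutral} score vector $0$. Near that point, the relevant Hessian is a weighted graph Laplacian whose determinant can be dominated by a single spanning tree. Conditions (a) and (b) are used only to show that the weights remain locally determined at this special point.

\section{Designs and exact core recovery}
The weights are unknown throughout this section.

\begin{corollary}[Sharp sufficient conditions]\label{cor:design}
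Every $2k$-edge-connected graph and every $(k+1)$-packed graph identifies the mixture. Neither $2k$ nor $k+1$ can be lowered. For $n\ge2k+1$, place the alternatives on a circle and compare each with the next $k$. These $kn$ pairs identify the mixture, whereas no design with fewer than $kn-1$ pairs does.
\end{corollary}

\begin{corollary}[Random missingness]\label{cor:random}
Fix $k\ge2$ and reveal the pairs in uniformly random order. With probability tending to one as $n\to\infty$, the mixture becomes identified exactly when every alternative has $k+1$ observed opponents. If pairs are observed independently with probability $(\log n+k\log\log n+x)/n$, for fixed real $x$, the probability of identification tends to $\exp(-e^{-x}/k!)$.
\end{corollary}

\begin{corollary}[Recovery and ambiguity of the cores]\label{cor:cores}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $G$ identifies the mixture. Observe $N$ independent comparisons on each edge. Choose $\widehat\theta_N$ so that the distance from $\Phi_G(\widehat\theta_N)$ to the empirical margins is within $1/N$ of its infimum. For almost every $\theta$, almost surely $\widehat\theta_N\to\theta$ up to relabeling, and the fitted TC and UC are exactly correct for all large $N$. The same holds after any fixed reweighting of the recovered contexts that produces no majority tie.
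\item[(ii)] Suppose that $n\ge2k+1$ and that $G$ does not finitely identify the mixture. There are an unobserved pair $ab$ and a nonempty open set of parameters with $\TC=\UC=\{a\}$, each of which has the same observed probabilities as a parameter with $\TC=\UC=\{b\}$.
\end{enumerate}
\end{corollary}

For example, the mixture generator of Alqithami (2026) has five contexts and training size $n=12$. Finite identification then requires at least 59 of the 66 pairs. Its missingness of $0.25$ leaves 49.5 pairs on average. Further comparisons on the same pairs cannot remove this deficit.

\section{Interpretation and limitations}
Table~\ref{tab:scope} lists the scope of each characterization. The last row is incomplete. Consider a redundantly $k$-packed graph with at least $kn-1$ edges that fails both (a) and (b). It has fewer than $(k+1)(n-1)$ edges. For such a graph, our theorems give finite ambiguity and uniqueness given the weights, but they do not decide uniqueness with unknown weights.

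\begin{table}[ht]\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Generic property & Necessary and sufficient condition & Scope\\\midrule
Finite, given weights & $k$-packed & All graphs\\
Finite, unknown weights & $k$-packed and $|E|\ge kn-1$ & All graphs\\
Unique, given weights & Redundantly $k$-packed & All graphs\\
Unique, unknown weights & Redundantly $k$-packed & Graphs with (a) or (b)\\\bottomrule
\end{tabular}
\caption{Characterizations for every $k\ge2$.}\label{tab:scope}
\end{table}

The results assume Eq.~\eqref{eq:model} with known $k$ and with weights that do not depend on the pair. Equal weights form a null set and are not covered. Corollary~\ref{cor:cores} gives consistency, without a sample-size bound or an efficient fitting algorithm.

\section{Conclusion}
For generic BTL mixtures, the number of contexts that a design can resolve is determined, to within one, by its number of edge-disjoint spanning trees. Within this model and for fixed $k$, a linear number of observed pairs determines a cyclic majority relation and its cores without context labels. Finite-sample rates and the remaining sparse case of Theorem~\ref{thm:unknown} are open.

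\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
B.~\AA dlandsvik (1987). Joins and higher secant varieties. \emph{Math. Scand.} 61.

S.~Alqithami (2026). Soft Tournament Equilibrium: differentiable set-valued inference for non-transitive pairwise comparisons. arXiv:2604.04328.

J.~Bochnak, M.~Coste, and M.-F.~Roy (1998). \emph{Real Algebraic Geometry}. Springer.

A.~Chawla, W.~H.~W.~Thompson, and J.-G.~Young (2026). Multiple latent orderings better predict language model preferences. arXiv:2609.22170.

L.~Chiantini and C.~Ciliberto (2002). Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354.

F.~Chierichetti, R.~Kumar, and A.~Tomkins (2018). Learning a mixture of two multinomial logits. \emph{ICML}.

R.~Connelly (2005). Generic global rigidity. \emph{Discrete Comput. Geom.} 33.

P.~Erd\H{o}s and A.~R\'enyi (1961). On the strength of connectedness of a random graph. \emph{Acta Math. Acad. Sci. Hungar.} 12.

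S.~Fang, R.~Han, Y.~Luo, and Y.~Xu (2026). Recent advances in the Bradley--Terry model: theory, algorithms, and applications. arXiv:2601.14727.

B.~Hendrickson (1992). Conditions for unique graph realizations. \emph{SIAM J. Comput.} 21.

D.~Kitson and S.~C.~Power (2014). Infinitesimal rigidity for non-Euclidean bar-joint frameworks. \emph{Bull. Lond. Math. Soc.} 46.

D.~R.~Lick (1972). Minimally $n$-line connected graphs. \emph{J. Reine Angew. Math.} 252.

S.~Oh and D.~Shah (2014). Learning mixed multinomial logit model from ordinal data. \emph{NeurIPS}.

E.~M.~Palmer and J.~J.~Spencer (1995). Hitting time for $k$ edge-disjoint spanning trees in a random graph. \emph{Period. Math. Hungar.} 31.

A.~Schrijver (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

T.~Sugiyama and S.~Tanigawa (2024). Generic global rigidity in $\ell_p$-space and the identifiability of the $p$-Cayley--Menger varieties. arXiv:2402.18190.

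X.~Zhang, X.~Zhang, P.-L.~Loh, and Y.~Liang (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.

Z.~Zhao and L.~Xia (2019). Learning mixtures of Plackett--Luce models from structured partial orders. \emph{NeurIPS}.\par}

\appendix
\section*{Supplementary Materials}
\noindent\textbf{Reading guide.} Appendix~\ref{a:trees} proves the independence of tree products. Appendix~\ref{a:weights} adds the mixture weights and proves Theorem~\ref{thm:finite}. Appendix~\ref{a:neutral} treats a neutral context. Appendix~\ref{a:unique} proves the uniqueness theorems, and Appendix~\ref{a:cor} proves the corollaries.

\section{Proofs and rank properties}\label{app}
\subsection{Notation and cited results}
Orient the edges arbitrarily. For an edge set $F$, define $B:\R^V\to\R^F$ by $(Bu)_{ab}=u_a-u_b$, and put
\[
C=\operatorname{im}B,\qquad m(s)=\tanh(Bs),\qquad D(s)=\diag\sech^2(Bs),\qquad L(s)=D(s)C.
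\]
Abbreviate $m^c=m(s^c)$ and $L_c=L(s^c)$. Angle brackets denote span, and $\circ$ denotes the entrywise product. We have $m(-s)=-m(s)$, $D(-s)=D(s)$, $L(0)=C$, and
\begin{equation}\label{eq:image}
\operatorname{im}d\Phi_G=L_1+\cdots+L_k+\langle m^1-m^k,\ldots,m^{k-1}-m^k\rangle .
\end{equation}
Given the weights, the last summand is absent. In both cases the image does not depend on $q$.

All entries are rational in the variables $e^{2s^c_v}$. \emph{Generic} means outside the zero set of a nonzero polynomial in these and any other variables present. A rank takes its maximum value generically, and generic ranks are unchanged by permuting the contexts. A statement made \emph{on} a subgraph concerns the restrictions to its edges.

We use the following results. For (F1)--(F3), see Schrijver (2003).
\begin{enumerate}
\item[(F1)] \emph{Matroid union, in linear form.} For subspaces $U_0,\ldots,U_j\subseteq\R^F$ and generic diagonal matrices $D_c$,
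\[
\dim\Big(U_0+\sum_{c=1}^jD_cU_c\Big)=\min_{F'\subseteq F}\Big(|F\setminus F'|+\sum_{c=0}^j\dim U_c|_{F'}\Big).
\]
For $U_0=0$ and $U_1=\cdots=U_j=C$, this equals $\rho_j(F)$.
\item[(F2)] \emph{Tutte and Nash-Williams.} A graph is $j$-packed iff every partition of its vertices into $p$ parts has at least $j(p-1)$ crossing edges. An edge set is a union of $j$ forests iff every $n'\ge1$ vertices span at most $j(n'-1)$ of its edges.
\item[(F3)] \emph{Rado.} Finitely many sets of vectors have linearly independent representatives iff every $h$ of the sets together span dimension at least $h$.
\item[(F4)] An edge-minimal $\ell$-edge-connected graph has a vertex of degree $\ell$ (Lick, 1972).
\item[(F5)] Semialgebraic maps do not increase dimension, and they preserve it when their fibers are finite. A nonempty semialgebraic set $Z$ has $\dim(\overline Z\setminus Z)<\dim Z$. A semialgebraic family of nonempty sets over a base of positive measure has a smooth selection on some nonempty open set (Bochnak et al., 1998).
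\end{enumerate}

\subsection{Independence of tree products}\label{a:trees}
Consider a loopless multigraph in which each oriented edge $e=ab$ has a real \emph{offset} $o_e$. Reversing an edge negates its offset. We require parallel edges, when oriented alike, to have distinct offsets. A simple graph with zero offsets is an example.

\begin{lemma}[Tree products]\label{lem:trees}
The functions $w_\Gamma(s)=\prod_{e=ab\in\Gamma}\sech^2(s_a-s_b+o_e)$, indexed by the spanning trees $\Gamma$, are linearly independent.
\end{lemma}
\begin{proof}
Suppose $\sum_\Gamma c_\Gamma w_\Gamma=0$ over a nonempty family with every $c_\Gamma\ne0$. We pass to smaller nonempty families until one tree remains. Fix a root $r$ and put $s_r=0$. For $v\ne r$, let $S_v=S_v(\Gamma)$ consist of $v$ and its descendants. Write $p(S)=\sum_{v\in S}p_v$.

\emph{Fourier transform.} Let $\phi_\Gamma$ be the value of $s$ at which all arguments in $w_\Gamma$ vanish. Use the differences along the edges of $\Gamma$ as integration variables. Since $\int\sech^2(y)e^{ipy}dy=\pi p/\sinh(\pi p/2)$, we get
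\[
\sum_\Gamma c_\Gamma e^{ip\cdot\phi_\Gamma}\prod_{v\ne r}\frac{p(S_v)}{\sinh(\pi p(S_v)/2)}=0.
\]
This identity extends meromorphically to complex $p$. Put $p=4i\mu+\varepsilon z$, with $\mu$ integral and $z$ positive. Multiplying by $\varepsilon^{n-1}$ and letting $\varepsilon\to0$ gives
\[
\sum_\Gamma c_\Gamma e^{-4\mu\cdot\phi_\Gamma}\prod_{v\ne r}\frac{\mu(S_v)}{z(S_v)}=0.
\]
Exponentials with distinct real exponents are linearly independent over polynomials on the integer lattice. We may therefore retain the trees with one value of $\phi_\Gamma$. For them,
\begin{equation}\label{eq:poly}
\sum_\Gamma c_\Gamma\prod_{v\ne r}\frac{\mu(S_v)}{z(S_v)}=0
\end{equation}
as a polynomial in $\mu$. A retained tree is determined by its parent map, because $\phi_\Gamma$ distinguishes parallel edges.

\emph{Longest paths.} We now mark nonroot vertices in each tree, starting with none. The marked set will be closed under taking nonroot ancestors and will have the same size in all retained trees. Equation~\eqref{eq:poly} will hold with the factors $\mu(S_v)$ of marked vertices omitted.

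The degree of a term in $\mu_x$ is the number of unmarked nonroot vertices on the path from $r$ to $x$. Choose $x$ and $d$ so that this degree $d$ is largest over all vertices and retained trees. Take the coefficient of $\mu_x^d$, retain the trees that contribute, and mark their $d$ path vertices. Repeat until all nonroot vertices are marked.

Each remaining tree is now divided into downward paths. The length and bottom vertex of each successive path are the same in all these trees. Each path was longest among the unmarked vertices, and descendants of unmarked vertices were unmarked. Hence the vertex $h$ steps above the bottom of a path has height exactly $h$, where height is the greatest distance to a descendant.

\emph{Order cones.} Write $\operatorname{par}(v)$ for the parent of $v$. The product $\prod_v z(S_v)^{-1}$ is the Laplace transform of the indicator of the cone $\{s:s_v>s_{\operatorname{par}(v)}\text{ for all }v\ne r\}$. Uniqueness of the Laplace transform gives
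\begin{equation}\label{eq:cones}
\sum_\Gamma c_\Gamma\prod_{v\ne r}\one\{s_v>s_{\operatorname{par}(v)}\}=0
\end{equation}
whenever the nonroot coordinates are positive and distinct.

\emph{Removing leaves.} Suppose the retained trees have the same vertices of heights $0,\ldots,h$ on each marked path, and the same parents for all nonroot vertices of height below $h$. Suppose also that Eq.~\eqref{eq:cones} holds after deleting the latter vertices. This is true for $h=0$.

The nonroot vertices of height $h$ are leaves of the pruned trees. Fix all other coordinates. The functions $t\mapsto\one\{t>s_b\}$ on $t>0$ are linearly independent for different $b$, and so are their products over different leaves. The identity therefore splits according to the parents of these leaves. Retain one nonempty class and delete the leaves. Their parents specify the vertices of height $h+1$ on the marked paths, so the induction continues.

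At the end one tree remains, and the identity reads $c_\Gamma=0$. This is a contradiction.
\end{proof}

\begin{lemma}[Free edge derivatives]\label{lem:free}
Let $U\subseteq\R^F$ be a fixed subspace.
\begin{enumerate}
\item[(i)] The generic dimension of $U+L_1+\cdots+L_j$ equals that of $U+D_1C+\cdots+D_jC$ with generic diagonal matrices $D_c$. This also holds for multigraphs with offsets.
\item[(ii)] If deleting any one edge leaves this dimension unchanged, the sum is generically direct.
\item[(iii)] The sum is also generically direct if the graph is connected and every partition into $p\ge2$ connected parts has at least
\[
j(p-1)+\dim\{z\in U:z\text{ vanishes on all edges inside the parts}\}
\]
crossing edges.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We can replace one context at a time, so it suffices to compare $[A,D(s)B]$ with $[A,DB]$ for a fixed matrix $A$. Take a minor that is nonzero for some $D$, and let $I\subsetneq V$ index the columns of $B$ that it uses. Laplace expansion writes it as a nontrivial combination of products $\prod_{e\in\Gamma}D_{ee}$. Here $\Gamma$ ranges over forests in which each component has exactly one vertex outside $I$. Add one fixed tree on $V\setminus I$, using new edges with new offsets. The forests become distinct spanning trees. By Lemma~\ref{lem:trees}, the minor is nonzero for some $D(s)$.

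(ii) If a minimizer $F'$ in (F1) omitted an edge, deleting that edge would lower the dimension. Thus $F'=F$.

(iii) Given $F'$, take its components as the parts, and let $F''\supseteq F'$ contain all edges inside them. We have $\dim U|_{F''}\le\dim U|_{F'}+|F''\setminus F'|$. The expression in (F1) is therefore at least
\[
|F\setminus F''|+j(n-p)+\dim U|_{F''}\ \ge\ j(n-1)+\dim U.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}: the weight directions}\label{a:weights}
Lemma~\ref{lem:free} does not cover the vectors $m^c$, which depend on the same scores as $L_c$. We first treat one such vector.

\begin{lemma}[One weight]\label{lem:one}
If $F$ is simple and $|F|>\rho_2(F)$, then $m(s)\notin C+L(s)$ for generic $s$.
\end{lemma}
\begin{proof}
Restrict to a minimal such $F$. By (F2), it has $n'$ vertices, $2n'-1$ edges, and minimum degree at least three. Some vertex $v$ thus has degree three, and $F-v$ is a union of two edge-disjoint spanning trees.

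Suppose $m(s)=B\alpha+D(s)Bu$ generically. By Lemma~\ref{lem:free}, the equations on $F-v$ determine $\alpha$ and $u$ there up to constants, independently of $s_v$. Orient the three edges away from $v$, and let $\delta_b=s_v-s_b$ for its neighbors $b$. With $\alpha,u$ restricted to these neighbors, we obtain for all $s_v$
\[
\det\big[\one,\ \sech^2\delta,\ \tanh\delta+\alpha+u\circ\sech^2\delta\big]=0.
\]
Multiply row $b$ by $2\cosh^2\delta_b$. With $X=\cosh2\delta$, $Y=\sinh2\delta$, and $\beta=\alpha+2u$, this becomes
\[
\det[X,\ \one,\ Y+\alpha\circ X+\beta]=0.
\]
Put $t=e^{2s_v}$ and $\xi_b=e^{2s_b}$, so that $2X=t\xi^{-1}+t^{-1}\xi$ and $2Y=t\xi^{-1}-t^{-1}\xi$. The coefficients of $t^2$ and $t^{-2}$ give $\alpha\in\langle\one,\xi\rangle\cap\langle\one,\xi^{-1}\rangle$. The vectors $\one,\xi,\xi^{-1}$ are independent, so $\alpha$ is constant. The coefficient of $t^0$ is then $\frac12\det[\xi,\one,\xi^{-1}]\ne0$, a contradiction.
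\end{proof}

For a fixed subspace $U\subseteq C$ and $j$ generic contexts, define the \emph{surplus}
\[
\nu(F)=|F|-\dim(U+L_1+\cdots+L_j)|_F .
\]
Deleting one edge lowers $\nu$ by zero or one.

\begin{lemma}[Several weights]\label{lem:weights}
Let $F$ be simple, $U\subseteq C$, and $0\le h<j$. Generically, $m^1,\ldots,m^h$ span a space of dimension $\min\{h,\nu(F)\}$ modulo $U+L_1+\cdots+L_j$.
\end{lemma}
\begin{proof}
We use induction on $h$; the case $h=0$ is trivial. It remains to show that, when $\nu(F)\ge h\ge1$, the vector $m^h$ generically lies outside
\[
\Sigma=U+L_1+\cdots+L_j+\langle m^1,\ldots,m^{h-1}\rangle .
\]
Suppose otherwise, and restrict to a minimal edge set with surplus $h$. Then $\nu(F-e)=h-1$ for every $e$. By Lemma~\ref{lem:free}(ii) and induction, the sum defining $\Sigma$ is direct and has dimension $|F|-1$. In particular, $|F|>j\rho_1(F)$. By induction, $\Sigma$ projects onto $\R^{F-e}$ for every $e$. Hence $\Sigma=\omega^\perp$ for a vector $\omega$ with no zero entry.

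\emph{Removing the other contexts.} By Lemma~\ref{lem:free}(i), these rank statements persist when $L_c$ is replaced by $D_cC$ for $c>h$. Write uniquely
\[
m^h=\zeta+\sum_{c>h}D_cy_c,\qquad y_c\in C,
\]
with $\zeta$ in the sum of the remaining summands. Differentiate with respect to the entry $(D_c)_{ee}$ and pair with the corresponding $\omega$. The result is $\omega_e(y_c)_e=0$, so every $y_c$ vanishes. If $h=1$, then $m^1\in C+L_1$, contrary to Lemma~\ref{lem:one}. We may thus assume $h\ge2$ and $j\ge3$.

\emph{Stationarity.} We have shown that any $h$ generic contexts satisfy a dependence
\begin{equation}\label{eq:dep}
\sum_c z_c\in U,\qquad z_c\in\lambda_cm^c+L_c,\qquad\lambda\ne0.
\end{equation}
Directness of $\Sigma$ and symmetry show that it is unique up to scale and that every $\lambda_c\ne0$. Take the dependences for $\{1,\ldots,h\}$ and $\{1,\ldots,h-1,h+1\}$, both with $\lambda_1=1$, and subtract them. Eliminate $m^{h+1}$ using the dependence for $\{2,\ldots,h+1\}$. What remains involves only $U$, the spaces $L_1,\ldots,L_{h+1}$, and the $h-1$ vectors $m^2,\ldots,m^h$. Since $h+1\le j$, it is trivial. Thus the two values of $z_1$ agree.

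By symmetry, the normalized $z_1$ is a function $z(s^1)$ of the first context alone, and $z_c=\lambda_cz(s^c)$ in Eq.~\eqref{eq:dep}. Fix generic $s^2,\ldots,s^h$ and put $U'=U+\langle z(s^2),\ldots,z(s^h)\rangle$. For generic $s$,
\begin{equation}\label{eq:z}
z(s)\in\big(m(s)+L(s)\big)\cap U',\qquad \dim U'\le\dim U+j-2.
\end{equation}

\emph{A subgraph that survives vertex deletion.} Since $|F|>j\rho_1(F)$, some set of $n_H\ge2$ vertices spans at least $jn_H-2j+2$ edges. Choose a smallest such set and let $H$ be its induced subgraph. Simplicity gives $n_H\ge3$.

Fix $v\in V(H)$ and partition the other vertices into $p\ge2$ parts. By minimality, a part of size $n'$, together with $v$, spans at most $jn'-j+1$ edges. The number of crossing edges in $H-v$ is therefore at least
\begin{equation}\label{eq:cross}
(j-1)(p-1)+1\ \ge\ 2(p-1)+j-2.
\end{equation}
For connected parts, the vectors of $U'|_{H-v}$ that vanish inside the parts form a space of dimension at most $(p-1)+(j-2)$. Lemma~\ref{lem:free}(iii), with one context, gives $L(s)\cap U'=0$ on $H-v$.

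\emph{Locality.} Equation~\eqref{eq:z} now determines $z(s)$ on $H-v$ from the scores on $H-v$. This holds for every $v$. For $e=ab\in H$, the entry $z_e$ is therefore a function of $\delta=s_a-s_b$ alone. Write $z=m+D(s)y$ with $y\in C$. Then $y_e$ is also a function of $\delta$.

By Eq.~\eqref{eq:cross}, $e$ lies on a cycle of $H$. The signed sum of $y$ around that cycle is zero. Apply $\partial^2/\partial s_a\partial s_b$. Only $e$ involves both variables, so $y_e$ is affine in $\delta$. Hence $z_e=\tanh\delta+y_e\sech^2\delta$ is bounded and nonconstant, and its second derivative is not identically zero.

If $\eta$ is orthogonal to $U'|_H$, the same mixed derivative of $\eta\cdot z(s)=0$ gives $\eta_e=0$ for every $e$. Thus $U'|_H=\R^{E(H)}$. This contradicts $L(s)\cap U'=0$ on $H-v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Given the weights, the rank is $\rho_k(E)$ by Lemma~\ref{lem:free}(i). With unknown weights, Eq.~\eqref{eq:image} gives the stated value as an upper bound. Lemma~\ref{lem:weights}, with $U=0$, $j=k$, and $h=k-1$, gives a nonzero minor of that order in
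\[
[D(s^1)B,\ldots,D(s^k)B,\ m^1,\ldots,m^{k-1}].
\]
By multilinearity, this minor is the average of the two obtained by replacing every column $m^c$ with $m^c-m^k$, or every column $m^c$ with $m^c+m^k$. One of these two is nonzero. The substitution $s^k\mapsto-s^k$ exchanges them, so the upper bound is attained.

If the generic rank is below the parameter dimension, the constant rank theorem gives infinite fibers almost everywhere. Otherwise, (F5) shows that almost every fiber avoids the points where $d\Phi_G$ is not injective. Such a fiber is discrete and semialgebraic, hence finite. Finally, $\rho_k(E)=k(n-1)$ iff $G$ is $k$-packed.
\end{proof}

\subsection{Rank at a neutral context}\label{a:neutral}
Put $s^k=0$ and keep the other contexts generic. After rescaling by the weights, the kernel of $d\Phi$ consists of the \emph{relations}
\begin{equation}\label{eq:relation}
B\alpha+\sum_{c<k}\big(D(s^c)Bu^c+\lambda_cm^c\big)=0,
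\end{equation}
where $\alpha$ and the $u^c$ are taken modulo constants. On a $k$-packed graph, Lemma~\ref{lem:free}(i) and (F1) show that a relation with $\lambda=0$ is zero. In this subsection, surplus is computed with $j=k-1$.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $k\ge3$ and $U\subseteq C$, and let $F$ be a simple graph on at least two vertices. Suppose $\nu(F-v)\ge k-2$ for all vertices $v$, with at most one exception. Then $m^1,\ldots,m^{k-1}$ are generically independent modulo $U+L_1+\cdots+L_{k-1}$.
\end{lemma}
\begin{proof}
Suppose they have a dependence with coefficients $\lambda$. Let $v$ be nonexceptional. By Lemma~\ref{lem:weights}, any $k-2$ of the vectors are independent in the quotient on $F-v$. Thus $\lambda$ has no zero entry and is determined up to scale on $F-v$.

The ratio $\lambda_1/\lambda_2$ therefore depends on the scores of at most one vertex. It is unchanged when a constant is added to any context, so it is constant. But replacing $s^1$ by $-s^1$ negates $m^1$ and fixes $L_1$, and so negates this nonzero ratio.
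\end{proof}

\begin{lemma}[Neutral rank]\label{lem:neutral}
Let $G$ be redundantly $k$-packed. Suppose the weights are given, or that condition (a) or (b) of Theorem~\ref{thm:unknown} holds. For every edge $e$, the map $d\Phi_{G-e}$ is injective at $s^k=0$ when the other contexts are generic.
\end{lemma}
\begin{proof}
Since $G-e$ is $k$-packed, it suffices to show that every relation on $G-e$ has $\lambda=0$. This is automatic given the weights.

For $k=2$, either condition supplies a subgraph with $n'$ vertices and at least $2n'$ edges. Under (b), this uses $d_{\max}\ge3$. Lemma~\ref{lem:one} then applies after deleting $e$. From now on let $k\ge3$.

Under (b), take $U=C$. For every vertex $v$,
\[
\nu(G-e-v)\ge|E|-1-d_{\max}-k(n-2)\ge k-2,
\]
so Lemma~\ref{lem:reflect} applies.

Under (a), note that restricting a relation to a subgraph preserves $\lambda$. We may therefore replace $G$ by an edge-minimal $2k$-edge-connected subgraph. If $e$ lies outside it, we replace $e$ by any of its edges. If $G$ is $2k$-regular, let $v$ be an endpoint of $e$. Otherwise $|E|\ge kn+1$, and we let $v$ be any vertex of degree $2k$, which exists by (F4).

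Put $F=G-e$, and let $N$ be the neighborhood of $v$ in $F$. Then $|N|\ge2k-1$. A partition of $G-v$ into $p\ge2$ parts has at least $(2kp-2k)/2$ crossing edges, so $G-v$ is $k$-packed. We show in four steps that $F$ has no nonzero relation.

\emph{Step 1: the relations on $F-v$ form a space of dimension at most $k-1$.} There are $k(n-2)+k-1$ unknowns, so we need rank at least $k(n-2)$. If $e$ meets $v$, this holds because $F-v=G-v$. Otherwise $F-v$ has at least $k(n-2)$ edges and $\rho_k(F-v)\ge k(n-2)-1$. Lemma~\ref{lem:weights}, with $U=C$ and $h=1$, gives the required rank.

\emph{Step 2: a relation on $F-v$ with $\alpha$ constant on $N$ is zero.} On $F-v$, take $U=\{B\alpha:\alpha|_N\text{ is constant}\}$. Let $x\ne v$ have degree $d_x$ in $G$. The graph $F-v-x$ has at least $|E|-1-|N\setminus\{x\}|-d_x$ edges. On it, $U$ has dimension at most $n-2-|N\setminus\{x\}|$, and each $L_c$ has dimension at most $n-3$. Hence
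\[
\nu(F-v-x)\ge(k-2)+(|E|-kn)-(d_x-2k).
\]
The nonnegative numbers $d_x-2k$ sum to $2(|E|-kn)$, so at most one of them exceeds $|E|-kn$. Lemma~\ref{lem:reflect} gives $\lambda=0$.

Next, partition $F-v$ into $p\ge2$ connected parts. There are at least $k(p-1)-1$ crossing edges. If $N$ meets two parts, the vectors of $U$ that vanish inside the parts have dimension at most $p-2$. If $N$ lies in one part, that dimension is at most $p-1$, and adding $v$ to this part shows that there are at least $kp-1$ crossing edges. In both cases Lemma~\ref{lem:free}(iii) applies with $j=k-1$. So the relation is zero.

\emph{Step 3: choosing signs.} Let $A\subseteq\R^N$ be spanned by $\one$ and the vectors $\alpha|_N$ from relations on $F-v$. Step 1 gives $\dim A\le k$. For $c<k$, put $\xi_c^\pm=(e^{\pm2s^c_b})_{b\in N}$. These $2k-2$ vectors and $\one$ are independent, because they list $2k-1$ linearly independent functions at $|N|\ge2k-1$ generic points.

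For $J\subseteq\{1,\ldots,k-1\}$, let $f(J)$ be the dimension of $\langle\xi_c^+,\xi_c^-:c\in J\rangle$ modulo $A$. The function $f$ is submodular. By symmetry among the contexts, its generic value depends only on $|J|$, so it is concave in $|J|$. It vanishes on the empty set and is at least $k-1$ on the full set. Hence $f(J)\ge|J|$ for all $J$. By (F3), there are signs $\epsilon_c$ such that the vectors $\xi_c^{\epsilon_c}$ are independent modulo $A$.

\emph{Step 4: a limit of full rank.} Normalize $\alpha$ and the $u^c$ to vanish at a fixed vertex other than $v$, and orient the edges at $v$ outward. Let $s^c_v\to\epsilon_c\infty$, and multiply the column of $u^c_v$ by $e^{2|s^c_v|}/4$. The matrix of Eq.~\eqref{eq:relation} on $F$ converges. The limiting equations are those on $F-v$, together with
\[
\alpha_v\one-\alpha|_N+\sum_{c<k}\big(\kappa_c\xi_c^{\epsilon_c}+\epsilon_c\lambda_c\one\big)=0,
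\]
where $\kappa_c$ is the rescaled unknown. Step 3 forces $\kappa=0$, so $\alpha|_N$ is constant. Step 2 makes the relation on $F-v$ zero, and then $\alpha_v=0$. The limiting matrix has full column rank, so the generic matrix does too.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:known} and~\ref{thm:unknown}}\label{a:unique}
In either version of the problem, a \emph{stress} is a vector $\omega$ orthogonal to $\operatorname{im}d\Phi_G$. The space of stresses does not depend on $q$. Each $s^c$ is a critical point of $f_\omega(x)=\omega\cdot m(x)$ on $\R^V/\langle\one\rangle$.

\begin{lemma}[Nondegenerate critical points]\label{lem:hessian}
Under the hypotheses of Lemma~\ref{lem:neutral}, generic scores admit a stress $\omega$ for which $s^1,\ldots,s^k$ are all nondegenerate critical points of $f_\omega$.
\end{lemma}
\begin{proof}
At $s^k=0$, Lemma~\ref{lem:neutral} shows that each row of $d\Phi_G$ lies in the span of the others. There is therefore a stress $\omega_0$ with no zero entry. The rank is full at this point, so at $s^k=\varepsilon y$ there are stresses $\omega_\varepsilon\to\omega_0$. Since $\tanh''x=-2x+O(x^3)$, the Hessian of $f_{\omega_\varepsilon}$ at $\varepsilon y$, divided by $-2\varepsilon$, tends to the Laplacian
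\[
B^\top\diag(\omega_0\circ By)B .
\]

Order the vertices $v_1,\ldots,v_n$ so that each after the first has an earlier neighbor, and put $y_{v_l}=t^l$. An edge $v_lv_{l'}$ with $l<l'$ has weight of order exactly $t^l$ as $t\to0$. Call $l$ its exponent. For $l\ge2$, the edges of exponent below $l$ form one connected subgraph containing $v_l$ and leave all other vertices isolated. The edges of exponent $l$ join $v_l$ to distinct vertices. Kruskal's algorithm therefore has only one possible output, and a unique spanning tree has the least total exponent. By the matrix-tree theorem, the Laplacian is nonsingular modulo constants for small $t>0$.

On the set where $d\Phi_G$ is injective, the orthogonal projection $\Pi(s)$ onto the stresses is rational in the variables $e^{2s^c_v}$. We have shown that the Hessian determinant of $f_{\Pi(s)\eta}$ at $s^k$ is a nonzero rational function of these variables and $\eta$. By symmetry the same holds at each $s^c$, and the product of these $k$ functions is nonzero.
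\end{proof}

\begin{proof}[Sufficiency in both theorems]
Suppose identification fails. By (F5), on some open set there is a smooth map $\psi(q,s)=(q',y)$ with $\Phi_G\circ\psi=\Phi_G$ that is never a relabeling. Given the weights, $q'=q$ and derivatives of $\Phi_G$ are taken in the scores only.

We may assume that $d\Phi_G$ is injective on this open set. The chain rule shows that $\psi$ is a local diffeomorphism and that $d\Phi_G$ has the same image at $(q,s)$ and at $(q',y)$. The two points thus have the same stresses. Shrink the open set so that Lemma~\ref{lem:hessian} applies to $y$.

Fix a point and a stress $\omega$ that is nondegenerate at every $y^c$. Vary $q$ while keeping $s$ fixed. The vector $\omega$ remains a stress, so each $y^c$ remains a critical point of $f_\omega$. These critical points are isolated. Hence $y$ locally depends only on $s$, and
\begin{equation}\label{eq:hull}
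\sum_cq_c\,m(s^c)=\sum_cq'_c\,m(y^c)
\end{equation}
holds with fixed $s$ and $y$ for an open set of $q$ in the simplex.

Given the weights, Eq.~\eqref{eq:hull} forces $m(y^c)=m(s^c)$ for all $c$. Since $G$ is connected, $y^c=s^c$, a contradiction.

With unknown weights, the points $m^c$ are affinely independent. Equation~\eqref{eq:hull} shows that the points $m(y^c)$ have the same affine hull. Write
\[
m(y^c)=\sum_dA_{cd}(s)\,m^d,\qquad\sum_dA_{cd}(s)=1.
\]
Differentiate in $s$ and work modulo $\langle m^d-m^k:d<k\rangle$. The left side has rank at most $n-1$. The sum in Eq.~\eqref{eq:image} is direct, so the right side has rank $(n-1)\,|\{d:A_{cd}\ne0\}|$. Thus each $y^c$ equals some $s^d$. Affine independence makes this correspondence a permutation that also matches the weights. So $\psi$ is a relabeling, a contradiction.
\end{proof}

\begin{proof}[Necessity in both theorems]
If $G$ is not $k$-packed, apply Theorem~\ref{thm:finite}. If it is $k$-packed but not redundantly so, (F2) gives a partition into $p\ge2$ parts with exactly $k(p-1)$ crossing edges. Contracting the parts gives a multigraph that is a union of $k$ edge-disjoint spanning trees.

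Fix a generic $x\in\R^V$ and put $s^c=x+\tau^c$, with $\tau^c$ constant on each part. The offsets $x_a-x_b$ of parallel edges are distinct. By Lemma~\ref{lem:free}(i), the square Jacobian of the crossing margins with respect to $(\tau^1,\ldots,\tau^k)$ is nonsingular at some $\tau$. In particular, $\tau^1\ne\tau^2$ modulo constants.

Take equal weights. Exchanging $\tau^1$ and $\tau^2$ preserves the margins and the nonsingularity of the Jacobian. By the implicit function theorem, every nearby parameter admits shifts of the parts, close to $(\tau^2-\tau^1,\tau^1-\tau^2,0,\ldots,0)$, that preserve its crossing margins. Such shifts also preserve the margins inside the parts. We obtain a second parameter with the same weights and different scores. When the weights are distinct, it is not a relabeling. Identification therefore fails on a set of positive measure, even given the weights.
\end{proof}

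\subsection{Proofs of the corollaries}\label{a:cor}
\begin{proof}[Proof of Corollary~\ref{cor:design}]
In a $2k$-edge-connected graph, a partition into $p\ge2$ parts has at least $kp$ crossing edges. The graph is thus redundantly $k$-packed and satisfies (a). A $(k+1)$-packed graph is redundantly $k$-packed and has at least $kn+n-k-1$ edges, so it satisfies (b). Theorem~\ref{thm:unknown} applies in both cases.

The graph $K_{2k}$ is $(2k-1)$-edge-connected and $k$-packed. It has only $kn-k$ edges, so it fails by Theorem~\ref{thm:finite}. The circular design is the Harary graph, which is $2k$-connected. The lower bound of $kn-1$ pairs also follows from Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
A redundantly $k$-packed graph has minimum degree at least $k+1$. Palmer and Spencer (1995) show that, with probability tending to one, the random graph process becomes $(k+1)$-packed as soon as its minimum degree is $k+1$. Theorem~\ref{thm:unknown} and Corollary~\ref{cor:design} give the first assertion. The second is then the limiting probability of minimum degree at least $k+1$ (Erd\H{o}s and R\'enyi, 1961).
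\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cores}]
(i) Use the bounded coordinates $q_c$ and $\tanh(s^c_v-s^c_r)$, for a fixed vertex $r$. The set $Z=\{(\theta,\Phi_G(\theta))\}$ is then bounded and semialgebraic, of dimension $kn-1$. By (F5), for almost every $\theta$, no point of $\overline Z\setminus Z$ lies over $\Phi_G(\theta)$.

The strong law gives $\Phi_G(\widehat\theta_N)\to\Phi_G(\theta)$. Every limit point of $(\widehat\theta_N,\Phi_G(\widehat\theta_N))$ therefore lies in $Z$ and gives a relabeling of $\theta$. Hence all context probabilities converge, including those of unobserved pairs. Almost every $\theta$ has no majority tie. In the absence of ties, the fitted tournament and both of its cores are eventually correct. The same argument applies after a fixed reweighting without ties.

(ii) The generic rank for $K_n$ is $kn-1$, so some missing pair $ab$ raises the generic rank of $G$. Choose generic scores for which $a$ and $b$ are the top two alternatives in every context, with $s^1_a>s^1_b$ and $s^2_a<s^2_b$. Then choose positive weights with $P_{ab}=1/2$.

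Ranks do not depend on the weights, so $d\Phi_G$ and $d\Phi_{G+ab}$ both have their generic ranks at this point. By the constant rank theorem, there are local coordinates in which one coordinate is $P_{ab}-1/2$ and $\Phi_G$ does not depend on it. Nearby, $a$ and $b$ defeat all other alternatives. Changing the sign of this coordinate exchanges the Condorcet winners $a$ and $b$, and hence the singleton cores, while preserving every observed probability.
\end{proof}

\end{document}
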